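# Uniformly Stable Feature Ranking in High Dimensions Without Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feature selection algorithms are often proved stable at the level of weights, but they are used and evaluated through rankings. This paper asks whether the ranking itself can be uniformly stable. Suppose that the weights are the average of $n$ vectors in $[0,1]^d$, as in ensemble feature weighting, and that the ranking must respect every weight gap larger than $\varepsilon\in(0,1)$. Every deterministic rule that sees only the weights fails: for any $n$, changing one vector can make the Spearman correlation negative. Our main result is that high dimension removes this obstacle for algorithms that see the individual vectors. If $d\ge n^{C_0}$, for a large absolute constant $C_0$, a deterministic, order-invariant, polynomial-time algorithm returns a single such ranking with the following property. On every data set, changing any $q$ vectors leaves the Spearman correlation at least $1-O(q\log^9 n/(\varepsilon^2n))$. For fixed $\varepsilon$, this is optimal among deterministic algorithms up to the logarithmic factor. Many features are also necessary: under a single change, no deterministic algorithm that respects these gaps can guarantee a correlation above $1-1/(d-1)$, however large $n$ is.**

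***Index Terms*— Derandomization, ensemble, feature ranking, list decoding, Spearman correlation, uniform ranking stability.**

## I. Introduction

A feature ranking is hard to trust if one training sample can rearrange it. For this reason, feature selectors are commonly compared by the Spearman correlation between the rankings that they produce on perturbed data [2], [3]. Li, Si, Zhou, Huang, and Chen [1] brought the uniform stability of Bousquet and Elisseeff [4] to this subject. For their algorithm FREL and its ensemble version, they studied the largest change that one sample can cause in the *weights*. Their experiments, however, measure the change in the *ranks*. A bound on the first does not control the second, because sorting is discontinuous at ties. This leaves a basic question. Can an algorithm that follows the weights have a stable ranking on every data set?

Later work handles ties in several ways. Bagging stabilizes bounded scores, on average over the deleted sample [5], [6]. Liang, Soloff, Barber, and Willett [7], whose work is the closest to ours, pass from scores to rankings by returning a *set* of rankings. With stable scores, the sets obtained before and after a deletion intersect for most deletions, in any dimension. Sun and Melikechi [8] bound the reproducibility of selected sets across independent data sets, and their positive results require few near-ties. Random rounding with a shared seed [9] gives guarantees only with high probability over the seed. Worst-case stability has a sharp theory for mean estimation [10], where the output can move continuously. For a single deterministic ranking, the impossibility theorems of Chichilnisky [11] and Baigent [12] suggest a negative answer.

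We show that the answer is positive when the number of features is large enough. The setting is that of weights which average $n$ bounded vectors, and of deterministic rankings which respect all weight gaps above $\varepsilon$. There are three results.

1. No rule based on the weights alone has a nontrivial worst-case guarantee (Theorem 1).
2. If $d\ge n^{C_0}$, an explicit algorithm loses at most $O(q\log^9n/(\varepsilon^2n))$ in Spearman correlation under any $q$ changes (Theorem 2). It assumes no data distribution and no separation between weights.
3. Every algorithm loses at least $\min\{1,\,q/\min(\varepsilon n+1,d-1)\}$ under some $q$ changes (Theorem 3).

Thus high dimensionality, usually blamed for instability, is necessary for a worst-case guarantee that improves with $n$. To our knowledge, Theorem 2 is the first guarantee of this kind for a single ranking. The constant $C_0$ is large, so the theorem establishes what is possible and does not give a practical method for present-day microarrays.

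The algorithm adds a small perturbation, or dither, that separates the weights. A dither fixed in advance can be canceled by the data, and one recomputed from all the data may jump. We let many small subsamples construct the dither together, so that one change affects few of them. Each subsample finds, by list decoding, the contributions that its own estimate of the weights could cancel. It then chooses its contribution so that no two subsamples can each cancel the other's. This one-sidedness forces the perturbed weights to be spread out on every data set.

Section II gives the setting and the algorithm. Section III states the results and applies them to ensemble FREL, and Section IV concludes. The theorems are proved in the appendixes.

## II. Self-Dithered Feature Ranking

### A. Faithful Rankings

A data set is a tuple $D=(z_1,\dots,z_n)$ with $z_i\in[0,1]^d$, where $n,d\ge2$. Its weight vector is
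$$w_D=\frac1n\sum_{i=1}^n z_i. \tag{1}$$
The vector $z_i$ may hold the scores contributed by one sample. It may also be the normalized output of one base selector in an ensemble.

A ranking algorithm maps $D$ to a permutation $R_D$, where $R_D(j)$ is the rank of feature $j$ and rank 1 is the best. All algorithms in this paper are deterministic. An algorithm is *order-invariant* if permuting the $z_i$ does not change its output.

*Definition 1:* Let $0<\varepsilon<1$. A ranking algorithm is *$\varepsilon$-faithful* if, for every $D$ and all features $j,j'$,
$$w_D(j)>w_D(j')+\varepsilon\quad\Longrightarrow\quad R_D(j)<R_D(j').$$

Logarithms are to base two. The letter $C$ denotes absolute constants that may differ between occurrences.

### B. Parameters and Tools

Decreasing $\varepsilon$ by a factor less than two, we take it to be a power of two. If $n<1024$ or $\varepsilon<n^{-1/2}$, our algorithm simply sorts $w_D$. For the rest of this section, assume that neither holds.

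Let $b$ be the smallest power of two with $b\ge\log n$, and let $L$ be the smallest integer with $b^L\ge\sqrt n$. Then $16\le b\le\sqrt n$, $L\le\log n\le b$, and $b^L\le n$. The dither has $L$ levels. Level $l$ has width and step
$$\Delta_l=\frac\varepsilon4\,b^{1-l},\qquad \eta_l=\frac{\Delta_l}{b^2}. \tag{2}$$
Each level uses $A=2\log b$ bits per feature, for a total of $H=AL$ bits.

We use two published results. The first is Gillman's Chernoff bound [13], applied to walks on the Gabber–Galil expander [14] with vertex set $S\times S$ and projected to the first coordinate.

*Fact 1:* There is an odd integer $r=O(\log n)$, depending only on $n$, with the following property. For every finite set $S$, one can construct in time polynomial in $|S|$ and $n$ a list $\mathrm{Samp}(S)$ of at most $|S|^2n^{O(1)}$ tuples in $S^r$ such that:

1. each entry of a uniformly chosen tuple is uniform on $S$;
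2. for every $S'\subseteq S$, in all but a $1/n$ fraction of the tuples, the proportion of entries in $S'$ is within $1/5$ of $|S'|/|S|$.

Repeated tuples in this list are treated as distinct elements.

*Fact 2 (Guruswami and Sudan [15]):* Let $\mathbb K$ be a finite field, let $\Gamma\subseteq\mathbb K^2$, and let $t>\sqrt{\kappa|\Gamma|}$. The polynomials of degree at most $\kappa$ whose graphs contain at least $t$ points of $\Gamma$ can be listed deterministically in time polynomial in $|\mathbb K|$.

### C. Stable Subsample Estimates

We first construct a small family of subsamples that does not depend on the order of the data. For this, the samples need short labels that rarely change. The task is related to memoryless assignment [16]. We use a heavy-path decomposition [17] with a variable threshold.

*Strings.* Round every entry of every $z_i$ down to a multiple of $1/n$, and let $\tilde w_D$ be the average of the rounded vectors. Number the copies of each rounded vector $1,2,\dots$. Encode each pair (vector, copy number) as a binary string of length $\Lambda=(d+1)\lceil\log(n+1)\rceil$. This gives a set $X(D)$ of $n$ distinct strings. Write $z(\sigma)$ for the rounded vector in string $\sigma$.

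*Labels.* Let $X$ be a set of at most $n$ strings of length $\Lambda$, and let $\tau\in\{1,1+\frac1n,\dots,2-\frac1n\}$. For a prefix $\pi$, let $s_0$ and $s_1$ count the strings of $X$ that extend $\pi0$ and $\pi1$. The *heavy bit* at $\pi$ is 0 if $s_0\ge\tau s_1$, and is 1 otherwise. The *label* of $\sigma\in X$ is the set of positions at which $\sigma$ departs from the heavy bit of its preceding prefix.

Distinct strings have distinct labels, since exactly one of them departs at the first position where they differ. Each departure multiplies the number of strings sharing the prefix by at most $2/3$, so a label has at most $2\log n$ elements. We write it with $\ell=\lceil2\log n\rceil\lceil\log(\Lambda+1)\rceil$ bits. These bits are the coefficients of a polynomial $\mathrm{lab}_\sigma$ of degree less than $\ell$.

*Bags.* Let $\mathbb F$ be the field of characteristic two with $16n^2\ell\le|\mathbb F|<32n^2\ell$. Let $\lambda_l$ be $\min\{1,8/(n\eta_l^2)\}$, rounded up to a multiple of $1/|\mathbb F|$. Then
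$$\lambda_l\le\frac{16}{n\eta_l^2},\qquad \frac{1-\lambda_l}{\lambda_l n}\le\frac{\eta_l^2}{8}. \tag{3}$$
Fix a subset $\mathbb F_l\subseteq\mathbb F$ of size $\lambda_l|\mathbb F|$. Let $\Omega$ be the set of all $\omega=(\tau,e_1,e_2,e_3)$ with $\tau$ as above and $e_1,e_2,e_3\in\mathbb F$. Define
$$B_{l,\omega}(X)=\{\sigma\in X:\ e_2\,\mathrm{lab}_\sigma(e_1)+e_3\in\mathbb F_l\},\qquad y_{l,\omega}=\frac1{\lambda_ln}\sum_{\sigma\in B_{l,\omega}(X(D))}z(\sigma). \tag{4}$$

*Observers and panels.* An *observer* is an element $o=(\omega_1,\dots,\omega_r)$ of $\mathcal O=\mathrm{Samp}(\Omega)$. Its level-$l$ estimate $x_{l,o}$ is the coordinatewise median of $y_{l,\omega_1},\dots,y_{l,\omega_r}$, as in the median-of-averages sampler of [18]. The entries of $x_{l,o}$ lie in
$$V_l=\{s/(\lambda_ln^2):\ s=0,1,\dots,n^2\}.$$
A *panel* is an element $g=(o_1,\dots,o_r)$ of $\mathcal G=\mathrm{Samp}(\mathcal O)$. The algorithm goes through all observers and all panels. It samples nothing.

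### D. Tickets and the Dither

Define, in this order,
$$\zeta=\frac1{n(n^2+1)2^H},\qquad M=\frac{16\,Hr\,(n^2+1)\,|\mathcal G|}{\zeta^3},\qquad N=2(M^2+1),\qquad \kappa=HrN. \tag{5}$$
Let $\mathbb K$ be the field of characteristic two whose size $Q$ satisfies $64\kappa/\zeta^4\le Q<128\kappa/\zeta^4$. Let $\mathrm{Tr}:\mathbb K\to\{0,1\}$ be its trace. We require
$$d\ge n\,|\mathcal G|\,Q^2. \tag{6}$$
Appendix B shows that this follows from $d\ge n^{C_0}$.

*Addresses.* Give the panels disjoint sets $J_g$ of $Q^2\lfloor d/(|\mathcal G|Q^2)\rfloor$ features each. Give every $j\in J_g$ an address $(a_j,c_j)\in\mathbb K^2$, using each address equally often within $J_g$. These choices do not depend on the data. By (6), at most $d/n$ features are left over.

*Suspects.* A *ticket* consists of a *name* in $\{0,\dots,M^2\}$ and a *watch list* of at most $M$ names. It is encoded in $N$ bits by two indicator vectors.

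Let $x\in V_l^d$. For a panel $g$ and a value $v\in V_l$, let $f(a,c)$ be the fraction of the features of $J_g$ with address $(a,c)$ that have $x(j)=v$. Put
$$\hat f(a,e)=\frac1Q\sum_{c\in\mathbb K}f(a,c)(-1)^{\mathrm{Tr}(ce)},\qquad \Gamma=\{(a,e):|\hat f(a,e)|>\zeta/2\}. \tag{7}$$
Let $\mathcal L(x,g,v)$ be the set of polynomials over $\mathbb K$ of degree less than $\kappa$ whose graphs contain at least $\zeta Q/2$ points of $\Gamma$. This is the standard list decoding of a Reed–Solomon code concatenated with a Hadamard code [19].

For every $g$ and $v$, take each polynomial in $\mathcal L(x,g,v)$ whose coefficients lie in $\{0,1\}$. Cut its $\kappa$ coefficients into $Hr$ consecutive blocks of $N$ bits. The tickets that occur among these blocks are the *suspects* of $x$. Lemma 4 shows that there are at most $M$ of them.

*Choice of ticket.* At level $l$, observer $o$ chooses the following ticket $T_{l,o}$.

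- Its watch list is the set of names of the suspects of $x_{l,o}$.
- Its name is the smallest one that is on the watch list of no suspect of $x_{l,o}$.

At most $M^2$ of the $M^2+1$ names are excluded, so the choice is possible. This rule is an explicit form of Schütte's property of tournaments, in which every small set of vertices is beaten by some vertex [20]. Related digraphs give lower bounds for equilibria in games [21].

*Dither.* For $g=(o_1,\dots,o_r)$, let $P_{g,l}$ be the polynomial of degree less than $rN$ whose coefficients are the concatenation of $T_{l,o_1},\dots,T_{l,o_r}$. The level-$l$ bits of a feature $j\in J_g$ are
$$\theta_t(j)=\mathrm{Tr}\big(c_j\,a_j^{\,trN}P_{g,l}(a_j)\big),\qquad (l-1)A\le t<lA. \tag{8}$$
All bits of the leftover features are zero. Let $\xi_l(j)\in\{0,\dots,b^2-1\}$ be the integer whose binary digits are the level-$l$ bits of $j$. The dithered weights are
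$$u_D=\tilde w_D+\sum_{l=1}^L\eta_l\,\xi_l. \tag{9}$$

**Algorithm 1** Self-Dithered Ranking

> **Step 1.** Input $D$ and $\varepsilon$. Form $X(D)$ and $\tilde w_D$.
>
> **Step 2.** For each level $l$ and each observer $o$, compute the estimate $x_{l,o}$, its suspects, and the ticket $T_{l,o}$.
>
> **Step 3.** Compute $u_D$ from (8) and (9).
>
> **Step 4.** Rank the features by decreasing $u_D$, breaking ties by feature index.

## III. Stability Analysis

As in [1]–[3], two rankings are compared by their Spearman correlation
$$\mathrm{Sim}(R,R')=1-\frac{6}{d(d^2-1)}\sum_{j=1}^d\big(R(j)-R'(j)\big)^2. \tag{10}$$
The next definition applies the worst-case requirement of [1, Definition 2] to this measure.

*Definition 2:* The *uniform ranking stability* of an algorithm under $q\ge1$ changes is
$$\beta(q)=\max_{D,D'}\big[1-\mathrm{Sim}(R_D,R_{D'})\big],$$
where $D$ and $D'$ range over all data sets that differ in at most $q$ vectors.

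We always have $0\le\beta(q)\le2$, and smaller values are better. Removing $z_i$ while keeping the factor $1/n$ in (1) is the special case of changing $z_i$ to zero.

### A. Rankings Computed From the Weights Alone

*Theorem 1:* Let $n,d\ge2$ and $0<\varepsilon<1$. If an $\varepsilon$-faithful algorithm depends on $D$ only through $w_D$, then $\beta(1)>1$. That is, two data sets that differ in one vector receive negatively correlated rankings.

*Proof:* See Appendix A.

*Remark 1:* One change moves each entry of $w_D$ by at most $1/n$. Hence even very strong weighting stability cannot be converted into ranking stability by postprocessing. The theorem covers sorting, rounding before sorting, and adding noise from any fixed seed. The obstruction is topological, in the spirit of [11] and [22].

### B. Stability of Self-Dithered Ranking

*Theorem 2:* There are absolute constants $C_0$ and $C$ such that the following holds for all $n\ge2$, $d\ge n^{C_0}$, and $0<\varepsilon<1$. Algorithm 1 is deterministic, order-invariant, and $\varepsilon$-faithful, and it runs in time polynomial in $d$. For every $q\ge1$, it satisfies
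$$\beta(q)\le C\,\frac{q\log^9n}{\varepsilon^2n}. \tag{11}$$

*Proof:* See Appendix B.

*Remark 2:* The bound on $\beta(1)$ tends to zero as soon as $\varepsilon\sqrt n/\log^{4.5}n\to\infty$. Up to logarithms, the tolerance can therefore be as small as $n^{-1/2}$, the usual sampling error of an average.

*Remark 3:* Scoring different features on disjoint blocks of samples also limits the influence of a sample. That method is not faithful, because a block may be unrepresentative. The difficulty in Theorem 2 is that faithfulness and stability both hold on every data set.

*Remark 4:* Suppose that $t$ features leave the top $k$, so that $t$ others enter. Each of the two groups contributes at least $1^2+\dots+t^2\ge t^3/3$ to the sum in (10). Hence $t\le d\,(\beta(q)/4)^{1/3}$ for every $k$. Selecting any fixed proportion of the features is therefore uniformly stable whenever $\beta(q)\to0$. This bound gives no information about very short lists.

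### C. Lower Bound for All Algorithms

*Theorem 3:* Let $n,d\ge2$ and $0<\varepsilon<1$, and put $n_*=\min\{\lfloor\varepsilon n\rfloor+1,\ d-1\}$. Every $\varepsilon$-faithful algorithm satisfies
$$\beta(q)\ge\min\{1,\ q/n_*\}. \tag{12}$$

*Proof:* See Appendix C.

For fixed $\varepsilon$ and $d\ge n^{C_0}$, Theorems 2 and 3 show that the best possible $\beta(q)$ is $q/n$ up to logarithmic factors, for all $1\le q\le n$. They also determine exactly when stability is attainable.

*Corollary 1:* Fix $0<\varepsilon<1$. Along a sequence of pairs $(n,d)$, there are $\varepsilon$-faithful algorithms, not necessarily order-invariant, with $\beta(1)\to0$ if and only if both $n\to\infty$ and $d\to\infty$.

*Proof:* Necessity follows from (12). For sufficiency, let $m=\min\{n,\lfloor d^{1/C_0}\rfloor\}$, which tends to infinity. Split the indices into $m$ fixed blocks of size at most $s=\lceil n/m\rceil$. Replace each block by its sum divided by $s$. The resulting $m$ vectors lie in $[0,1]^d$, and their average is $\frac n{ms}w_D$ with $\frac n{ms}\ge\frac12$. Algorithm 1, applied to them with tolerance $\varepsilon/2$, is $\varepsilon$-faithful to $w_D$ and has $\beta(1)\le C\log^9m/(\varepsilon^2m)$. ∎

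### D. Stability for Ensemble Feature Ranking

Ensemble FREL [1] runs a base algorithm on $m$ subsets of the training samples and averages the resulting weights or ranks. We keep these base outputs and replace only the final sorting step.

*Corollary 2:* Fix $m\ge2$ index subsets such that each training sample belongs to at most $\alpha m$ of them. Let the base algorithm be deterministic with outputs in $[0,1]^d$, where $d\ge m^{C_0}$. Apply Algorithm 1 to the $m$ base outputs. The ranking is $\varepsilon$-faithful to the ensemble weights. If any one training sample is removed or changed, the old and new rankings satisfy
$$\mathrm{Sim}(R,R')\ge1-C\,\alpha\log^9m/\varepsilon^2 .$$

*Proof:* At most $\alpha m$ base outputs change. Apply Theorem 2 with $n=m$. ∎

*Remark 5:* The base algorithm need not be stable, and it may recompute nearest neighbors after the change. The bound is useful only for small $\alpha$, so it does not cover the value $\alpha=0.9$ used in the experiments of [1]. Such a restriction is unavoidable for arbitrary base algorithms. With disjoint subsets, $\alpha=1/m$, and Theorem 3 gives a loss of at least $\alpha$ when the base outputs are unrestricted.

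## IV. Conclusion

For weights that average bounded vectors, a faithful deterministic ranking cannot be made uniformly stable from the weights alone, or with a bounded number of features. When the number of features is a sufficiently large polynomial in $n$, self-dithered ranking is uniformly stable, at a rate that is optimal up to logarithms for fixed tolerance.

Several questions remain open. We have not optimized $C_0$, and Theorem 3 leaves room for the same rate when $d$ is comparable to $n$. Apart from logarithms, (11) and (12) differ by a factor $1/\varepsilon$. The results also do not cover very short feature lists, or weightings that are not averages.

## Appendix A
## Proof of Theorem 1

For a ranking $R$, define
$$\rho(R)(j)=\frac{(d+1)/2-R(j)}{\sqrt{d(d^2-1)/12}}.$$
This is a unit vector whose entries sum to zero, and $\mathrm{Sim}(R,R')=\langle\rho(R),\rho(R')\rangle$.

Let $K=\lfloor\varepsilon n\rfloor+1$, so that $K\le n$ and $K/n>\varepsilon$. For $s\in[0,K]^d$, let $D(s)$ be the random data set whose entries $z_i(j)\in\{0,1\}$ are independent, with
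$$\Pr[z_i(j)=1]=\min\{1,\max\{0,\ s(j)-i+1\}\}.$$
Then $n\,w_{D(s)}(j)\in\{\lfloor s(j)\rfloor,\lceil s(j)\rceil\}$. If $s(j)$ is an integer, no entry in column $j$ is random. Otherwise, only the entry with $i=\lceil s(j)\rceil$ is random.

*Lemma 1:* For every $\varepsilon$-faithful algorithm, there is $s\in[0,K]^d$ with $\min_js(j)=0$ and $\mathbb E\,\rho(R_{D(s)})=0$.

*Proof:* Write $\mathrm{osc}(t)=\max_jt(j)-\min_jt(j)$. The set
$$\mathcal C=\Big\{t\in\mathbb R^d:\ \sum_jt(j)=0,\ \mathrm{osc}(t)\le K\Big\}$$
is compact and convex. For $t\in\mathcal C$, let $s_t$ be obtained by subtracting $\min_jt(j)$ from every entry of $t$. Put $\Phi(t)=\mathbb E\,\rho(R_{D(s_t)})$. The map $\Phi$ is a polynomial in the probabilities above, so it is continuous. Its entries sum to zero.

Suppose that $\Phi$ never vanishes. Then $t\mapsto-K\Phi(t)/\mathrm{osc}(\Phi(t))$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point $t$, and $\mathrm{osc}(t)=K$.

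Let $j$ maximize $t$ and let $j'$ minimize it. With probability one, $D(s_t)$ gives weight $K/n$ to $j$ and weight 0 to $j'$. Faithfulness then gives $\Phi(t)(j)>\Phi(t)(j')$. The fixed-point equation implies $t(j)<t(j')$, a contradiction. ∎

Now suppose that the algorithm depends only on the weights. Take $s$ from Lemma 1, and let $D$ and $D'$ be independent copies of $D(s)$. Then $\mathbb E\,\mathrm{Sim}(R_D,R_{D'})=0$. The copies coincide with positive probability, so some pair of outcomes $D,D'$ has negative correlation.

Let $f(j)=\min\{\lfloor s(j)\rfloor,n-1\}$. Both $nw_D-f$ and $nw_{D'}-f$ lie in $\{0,1\}^d$. Choose $n-1$ vectors in $\{0,1\}^d$ with sum $f$, and append either $nw_D-f$ or $nw_{D'}-f$. The two resulting data sets differ in one vector and have weights $w_D$ and $w_{D'}$. Their rankings are negatively correlated. ∎

## Appendix B
## Proof of Theorem 2

If $n<1024$ or $\varepsilon<n^{-1/2}$, sorting is faithful, and the right side of (11) is at least 2 for large $C$. We therefore assume $n\ge1024$ and $\varepsilon\ge n^{-1/2}$. Probabilities below refer to uniform choices from finite index sets. The data are always fixed and arbitrary.

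### A. The Estimates Are Accurate and Rarely Change

*Lemma 2:* Let one new string $\sigma$ be added to a set $X_0$ of fewer than $n$ strings. On average over $\tau$, at most $30\log n$ strings of $X_0$ change their labels.

*Proof:* A string changes its label only if it extends a prefix $\pi$ of $\sigma$ whose heavy bit changes. Let $s_0,s_1$ be the counts at $\pi$ before the insertion, and let $s=s_0+s_1$. The prefixes of $\sigma$ are nested, so those with $s\le3$ account for at most three strings in total.

Let $s\ge4$. If $\sigma$ extends $\pi0$, the heavy bit changes exactly when
$$s_0<\tau s_1\le s_0+1.$$
Since $1\le\tau<2$, this requires $s_1>s/3$ and $s_0\ge(s-1)/2$. It confines $\tau$ to an interval of length $1/s_1$.

If $\sigma$ extends $\pi1$, the heavy bit changes exactly when
$$\tau s_1\le s_0<\tau(s_1+1).$$
This requires $s_1\le s_0\le2s_1+1$, so $s_0\ge s/2$ and $s_1\ge(s-1)/3$. It confines $\tau$ to an interval of length $s_0/(s_1(s_1+1))\le2/s_1$.

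In both cases, a change is possible only if $\min(s_0,s_1)\ge s/4$, and it has probability at most $8/s+1/n\le9/s$. It affects $s$ strings, so such a prefix contributes at most 9 to the expectation. After each such prefix, the count along $\sigma$ falls to at most $3s/4$. Hence there are at most $3\log n$ of them. The total is at most $3+27\log n\le30\log n$. ∎

*Lemma 3:* The following hold at every level $l$.

1. For every $D$ and $j$, $\ \Pr_o\big[\,|x_{l,o}(j)-\tilde w_D(j)|>\eta_l\,\big]\le1/n$.
2. If $q$ vectors of $D$ are changed, then $x_{l,o}$ changes for at most a fraction $Cq\,r\lambda_l\log n$ of the observers.

*Proof:* 1) Fix $\tau$. The $n$ label polynomials are distinct. Their values at $e_1$ are therefore distinct, except with probability at most $\binom n2\ell/|\mathbb F|\le1/32$.

When these values are distinct, the elements $e_2\,\mathrm{lab}_\sigma(e_1)+e_3$ are uniform and pairwise independent. Then $y_{l,\omega}(j)$ has mean $\tilde w_D(j)$ and variance at most $(1-\lambda_l)/(\lambda_ln)$. By (3) and Chebyshev's inequality,
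$$\Pr_\omega\big[\,|y_{l,\omega}(j)-\tilde w_D(j)|>\eta_l\,\big]\le\tfrac1{32}+\tfrac18<\tfrac14.$$
Since $\frac14+\frac15<\frac12$, Fact 1 shows that all but a $1/n$ fraction of the observers have a majority of accurate entries. Their medians are accurate.

2) Consider one change, from $D$ to $D'$. Because copies are numbered consecutively, $X(D)$ and $X(D')$ each arise by adding one string to a common set $X_0$.

For fixed $\tau$, any given label passes the test in (4) with probability $\lambda_l$, because $e_3$ is uniform. The bags of $X_0$ and $X(D)$ can differ only if the new string passes, or if a relabeled string passes under its old or its new label. By Lemma 2, this has probability at most $\lambda_l(1+60\log n)$. The same holds for $X(D')$. A union bound over the $r$ entries of an observer and over the $q$ changes completes the proof. ∎

### B. The Dither Is Nearly Independent of a Good Estimate

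*Lemma 4:* Let $x\in V_l^d$. Each list $\mathcal L(x,g,v)$ has fewer than $16/\zeta^3$ members and can be computed in time polynomial in $d$. In particular, $x$ has at most $M$ suspects. Every polynomial $P\notin\mathcal L(x,g,v)$ of degree less than $\kappa$ satisfies
$$\Big|\mathbb E_{j\in J_g}\,\mathbf 1[x(j)=v]\,(-1)^{\mathrm{Tr}(c_jP(a_j))}\Big|\le\zeta. \tag{13}$$

*Proof:* Parseval's identity gives $\sum_e\hat f(a,e)^2\le1$ for each $a$. Hence $|\Gamma|\le4Q/\zeta^2$.

Suppose that the list contains $s=16/\zeta^3$ polynomials. Any two of their graphs share at most $\kappa$ points. By Bonferroni's inequality and $Q\ge64\kappa/\zeta^4$,
$$|\Gamma|\ge\frac{s\zeta Q}2-\frac{s^2\kappa}2=\frac{8Q}{\zeta^2}-\frac{128\kappa}{\zeta^6}\ge\frac{6Q}{\zeta^2},$$
which is a contradiction. There are $|\mathcal G|(n^2+1)$ lists and $Hr$ blocks per polynomial, so (5) gives the bound on suspects. Moreover, $(\zeta Q/2)^2\ge16\kappa Q/\zeta^2>\kappa|\Gamma|$, so Fact 2 computes the list.

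All addresses occur equally often in $J_g$, so the average in (13) equals $\mathbb E_a\hat f(a,P(a))$. If $P$ is not listed, then $|\hat f(a,P(a))|\le\zeta/2$ for all but a $\zeta/2$ fraction of the values of $a$. Since $|\hat f|\le1$, inequality (13) follows. ∎

Write $\theta(j)\in\{0,1\}^H$ for all the bits of feature $j$. For a function $F:V_l\times\{0,1\}^H\to[0,1]$, let $\bar F$ be its uniform average over the $A$ bits of level $l$, with the other arguments fixed. The next lemma is the central step.

*Lemma 5:* For every $D$ and $l$, there is an observer $o$ whose estimate $x=x_{l,o}$ has both of the following properties.

1. $|x(j)-\tilde w_D(j)|\le\eta_l$ for all but a fraction $8/n$ of the features.
2. For every $F$ as above, with $j$ uniform on all $d$ features,
$$\big|\mathbb E_jF(x(j),\theta(j))-\mathbb E_j\bar F(x(j),\theta(j))\big|\le3/n .$$

*Proof:* Write $o\to o'$ if $T_{l,o'}$ is a suspect of $x_{l,o}$. If $o\to o'$, then $o$ chose a name outside the watch list of $o'$. If $o'\to o$, then $o'$ put the name of $o$ on its watch list. These two events cannot both occur, even when $o=o'$. Hence at most half of all ordered pairs satisfy $o\to o'$.

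By Markov's inequality, at most $3/4$ of the observers point to more than $2/3$ of the observers. By Lemma 3 and Markov's inequality, at most $1/8$ of the observers violate property 1. Choose $o$ outside both exceptional sets.

At least $1/3$ of the observers have a level-$l$ ticket that is not a suspect of $x$. By Fact 1, all but a $1/n$ fraction of the panels contain such an observer. Fix one of these panels $g$.

Let $U\subseteq\{0,\dots,H-1\}$, and let $l(t)$ be the level of bit $t$. By (8) and the linearity of the trace, every $j\in J_g$ satisfies
$$\chi_U(\theta(j)):=(-1)^{\sum_{t\in U}\theta_t(j)}=(-1)^{\mathrm{Tr}(c_jP_U(a_j))},\qquad P_U(Y)=\sum_{t\in U}Y^{trN}P_{g,l(t)}(Y).$$
The summands of $P_U$ occupy disjoint ranges of degrees. Thus $P_U$ has degree less than $\kappa$ and coefficients in $\{0,1\}$.

Suppose that $U$ contains a bit of level $l$. Then all level-$l$ tickets of the panel occur among the blocks of $P_U$. One of them is not a suspect of $x$, so $P_U$ belongs to none of the lists $\mathcal L(x,g,v)$. Hence (13) applies to $P_U$ for every $v$.

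The Fourier expansion of $F(v,\cdot)-\bar F(v,\cdot)$ contains only characters $\chi_U$ for which $U$ has a bit of level $l$. Each coefficient has absolute value at most one. Summing over $v$ and $U$ gives
$$\big|\mathbb E_{j\in J_g}(F-\bar F)(x(j),\theta(j))\big|\le(n^2+1)\,2^H\zeta=1/n.$$
The exceptional panels hold at most a $1/n$ fraction of the features, and at most another $1/n$ fraction are left over. Since $|F-\bar F|\le1$, property 2 follows. ∎

The observer in Lemma 5 is used only in the analysis. The algorithm never has to identify it.

### C. The Dithered Weights Are Spread Out and Stable

*Lemma 6:* For every $D$ and every closed interval $I$ of length $h\ge0$,
$$\frac1d\,\big|\{j:u_D(j)\in I\}\big|\le400\Big(\frac h\varepsilon+\frac1{\sqrt n}\Big).$$

*Proof:* For $0\le l\le L$, let $u_l=\tilde w_D+\sum_{1\le l'\le l}\eta_{l'}\xi_{l'}$ and $h_l=(b+2)\eta_l$, where $\eta_0=b\eta_1$. Let $p_l$ be the largest fraction of the entries of $u_l$ in an interval of the form $[t,t+h_l)$. We claim that, for $l\ge1$,
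$$p_l\le\frac{b+4}{b^2}\,p_{l-1}+\frac{19}n. \tag{14}$$

Take $x$ from Lemma 5, write $\eta=\eta_l$, and fix $t$. Put $\hat u=x+\sum_{1\le l'<l}\eta_{l'}\xi_{l'}$. Outside a fraction $8/n$ of the features, $|\hat u(j)-u_{l-1}(j)|\le\eta$. Define $F$, as a function of the value $x(j)$ and the bits $\theta(j)$, by
$$F=\mathbf 1\big[\hat u(j)+\eta\,\xi_l(j)\in[t-\eta,\ t+h_l+\eta)\big].$$
By Lemma 5,
$$\Pr_j\big[u_l(j)\in[t,t+h_l)\big]\le\mathbb E_jF+8/n\le\mathbb E_j\bar F+11/n.$$

The interval that defines $F$ has length $(b+4)\eta$. At most $b+4$ of the $b^2$ possible values of $\xi_l(j)$ can therefore give $F=1$, and so $\bar F\le(b+4)/b^2$.

Also, $\bar F=0$ unless $\hat u(j)\in[t-\eta-b^2\eta,\ t+h_l+\eta)$. For a nonexceptional feature, this places $u_{l-1}(j)$ in a fixed half-open interval of length
$$(b^2+b+6)\eta\le(b^2+2b)\eta=h_{l-1}.$$
Hence $\mathbb E_j\bar F\le\frac{b+4}{b^2}p_{l-1}+8/n$, which proves (14).

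Now iterate (14), using $p_0\le1$, $(b+4)/b^2\le1/2$, $L\le b$, and $b^L\le n$. This gives
$$p_L\le b^{-L}(1+4/b)^L+38/n\le(e^4+38)\,b^{-L}\le93\,b^{-L}.$$
The interval $I$ is covered by at most $h/h_L+1$ half-open intervals of length $h_L$. Since $h_L\ge b\eta_L=(\varepsilon/4)b^{-L}$ and $b^{-L}\le n^{-1/2}$, the lemma follows. ∎

*Lemma 7:* If $D$ and $D'$ differ in at most $q\le n$ vectors, then
$$\frac1d\,\|u_D-u_{D'}\|_2^2\le C\,\frac{q\log^9n}n .$$

*Proof:* Each entry of $\tilde w_D$ changes by at most $q/n\le\sqrt{q/n}$.

At level $l$, the ticket of an observer depends only on its estimate. The values of $\xi_l$ on $J_g$ depend only on the $r$ level-$l$ tickets of panel $g$. By Lemma 3 and the first part of Fact 1, $\xi_l$ changes on at most a fraction $Cq\,r^2\lambda_l\log n$ of the features. On these features, $\eta_l\xi_l$ changes by less than $\Delta_l$.

By (2) and (3), $\Delta_l^2\lambda_l\le16b^4/n$. The mean squared change of $\eta_l\xi_l$ is therefore at most
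$$C\,q\,r^2b^4\log n/n\le C\,q\log^7n/n.$$
The triangle inequality over $\tilde w_D$ and the $L\le\log n$ levels completes the proof. ∎

### D. Completion of the Proof

*Stability.* It suffices to treat $q\le n$. Let $u=u_D$ and $u'=u_{D'}$, with rankings $R$ and $R'$. Let $u^*(j)$ be the $R'(j)$th largest entry of $u$. Thus $u^*$ is the rearrangement of $u$ that is ordered like $u'$. The rearrangement inequality gives $\|u^*-u'\|_2\le\|u-u'\|_2$, and hence
$$\|u-u^*\|_2\le2\|u-u'\|_2 .$$

The numbers $u(j)$ and $u^*(j)$ are the entries of $u$ with ranks $R(j)$ and $R'(j)$. The closed interval between them contains at least $|R(j)-R'(j)|$ entries of $u$. By Lemma 6,
$$\frac{|R(j)-R'(j)|}d\le400\Big(\frac{|u(j)-u^*(j)|}\varepsilon+\frac1{\sqrt n}\Big).$$
Since $6d^2/(d^2-1)\le8$, equation (10) and Lemma 7 give
$$1-\mathrm{Sim}(R,R')\le\frac8d\sum_j\Big(\frac{R(j)-R'(j)}d\Big)^2\le C\Big(\frac{\|u-u'\|_2^2}{\varepsilon^2d}+\frac1n\Big)\le C\,\frac{q\log^9n}{\varepsilon^2n}.$$

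*Faithfulness.* Rounding lowers each weight by at most $1/n\le\varepsilon/2$. The dither raises it by at most $\sum_l\Delta_l\le\varepsilon/2$. Thus $\|u_D-w_D\|_\infty\le\varepsilon/2$, and every gap larger than $\varepsilon$ keeps its sign.

*Order invariance.* The algorithm uses the data only through $X(D)$, which does not depend on the order of the vectors.

*Dimension and running time.* We have $2^H=b^{2L}\le n^2$. The quantities $\ell$, $|\Omega|$, $|\mathcal O|$, $|\mathcal G|$, $1/\zeta$, $M$, $N$, $\kappa$, and $Q$ are defined one after another. Each is bounded by a fixed polynomial in $n$, $\log d$, and the preceding ones. Hence $n|\mathcal G|Q^2\le(n\log d)^c$ for an absolute constant $c$.

Choose $C_0\ge2c$ so large that $(\log d)^c\le\sqrt d$ for all $d\ge2^{C_0}$. Then $d\ge n^{C_0}$ implies (6). All index sets used by the algorithm have size polynomial in $d$. By Fact 1 and Lemma 4, so does the running time. ∎

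## Appendix C
## Proof of Theorem 3

Take $s$ from Lemma 1 and let $D=D(s)$. The vectors $z_i$ are independent. Only the first $K$ can be random, since all entries of $s$ are at most $K$. Each column contains at most one random entry, and a column with $s(j)=0$ contains none. Hence at most $n_*=\min\{K,d-1\}$ vectors are random. Fix a set $U$ of exactly $n_*$ indices that includes them.

Write the Hoeffding decomposition [23] of the unit vector $\rho(R_D)$ as
$$\rho(R_D)=\sum_{S\subseteq U}\rho_S .$$
Here $\rho_S$ depends only on $(z_i)_{i\in S}$ and has mean zero in each of these arguments. The terms are orthogonal, so $\sum_S\mathbb E\|\rho_S\|_2^2=1$. Lemma 1 gives $\rho_\emptyset=0$.

Let $q\le n_*$. Choose a uniformly random $q$-element subset $W\subseteq U$. Form $D'$ by replacing the vectors indexed by $W$ with independent copies. Every nonempty $S$ avoids $W$ with probability at most $1-q/n_*$. Therefore
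$$\mathbb E\,\mathrm{Sim}(R_D,R_{D'})=\sum_{S\ne\emptyset}\Pr[S\cap W=\emptyset]\ \mathbb E\|\rho_S\|_2^2\le1-\frac q{n_*}.$$
Some outcome has correlation at most this value, so $\beta(q)\ge q/n_*$. For $q>n_*$, we have $\beta(q)\ge\beta(n_*)\ge1$. ∎
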